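# The Exact Sample Cost of Unlearning Offline Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining after a request to delete $k$ records costs $k$ samples. We determine how many samples $(\varepsilon,\delta)$-unlearning costs in the offline bandit problem of Ye et al. (2026). For a balanced dataset of size $N$ and $1\ll k\ll N$, the minimax sub-optimality after unlearning equals that of ordinary learning from $N-(c(\varepsilon,\delta)+o(1))k$ samples. The constant $c$ is explicit. It depends neither on the number of arms nor on how the request is spread over them. It is below $1$ for every $\varepsilon>0$, and $c(1,0)\approx0.64$. Our lower bound holds for all algorithms, with unlimited storage. A matching algorithm runs a randomized runoff between the two leading arms. In contrast, rollback, the Gaussian mechanism and their mixtures all lose at least $(1-o(1))k$ samples. The same constant governs single- and multi-source requests under the distribution model when $k\gg\sqrt{N\ln N}$.

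## 1 Introduction

A system that learns from user records must be able to forget some of them. Approximate unlearning requires its output after a deletion to be $(\varepsilon,\delta)$-indistinguishable from an output computed without the deleted records (Ginart et al., 2019; Sekhari et al., 2021). This leaves room to keep part of their statistical value.

Ye et al. (2026) brought this definition to offline stochastic multi-armed bandits (MAB). They proposed two mechanisms. *Rollback* recomputes the lower confidence bounds (LCBs) on the retained data, and the *Gaussian mechanism* perturbs the old LCBs. They asked how sub-optimality trades off against privacy, and which mechanism is better at a given budget.

When the request is a small fraction of the data, their upper and lower bounds have the same order for every $k$. No bound with an unspecified constant factor can measure the cost of unlearning in this regime, because the whole cost lies in the second-order term. We compute that term exactly.

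**Table 1.** Minimax sub-optimality for fixed $m,\varepsilon,\delta$ and $1\ll k\ll N$. The constants $v_m$ and $c$ are defined in (1) and (4). The last two rows assume $2\le C^*\le m$ and $k\gg\sqrt{N\ln N}$, and write $\ell=\lfloor C^*\rfloor$.

| Model | Request | Ye et al. (2026) | This paper (upper and lower bound) |
|---|---|---|---|
| Fixed-sample, $n$ per arm | Single-source | $O\big(\sqrt{\ln(Nm)/n}\big)$, $\Omega(e^{-\varepsilon}/\sqrt n)$ | $\frac{v_m}{2\sqrt n}\big(1+(c+o(1))\frac{k}{2N}\big)$ |
| | Multi-source | upper bound only | the same |
| Distribution | Single-source | $O\big(\sqrt{C^*\ln(Nm)/N}\big)$, $\Omega\big(e^{-\varepsilon}\sqrt{C^*/N}\big)$ | $\frac{v_\ell}{2}\sqrt{\frac{C^*}{N}}\big(1+(c+o(1))\frac{C^*k}{2\ell N}\big)$ |
| | Multi-source | open | the same |

**Our contributions.**

*Lower bound.* Every $(\varepsilon,\delta)$-unlearning algorithm loses at least $(c-o(1))k$ samples (Theorem 3.4). For $\delta=0$, the fraction of the deleted samples that can be kept is
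$$1-c=(1-e^{-\varepsilon})(2\Phi(t)-1),$$
where $t$ solves the one-variable equation (3).

*Algorithm.* A runoff between the two leading arms attains this bound for all reward distributions on $[0,1]$ (Theorem 3.2). Rollback is therefore suboptimal at every positive privacy budget.

*Extensions.* We show that mixing rollback with the Gaussian mechanism keeps no positive fraction of the deleted samples. We also treat general count vectors and the distribution model (Section 3.3).

### 1.1 Related Work

**Machine unlearning.** Apart from Ye et al. (2026), the closest work is Regehr et al. (2026). They find nearly tight rates for strongly convex losses in dimension $d$ under adversarial deletions, and show that retraining is rate-optimal for $\varepsilon\lesssim d$. Their reference run spreads mass over the possible full-data answers, and their real run moves mass towards the correct one. Our algorithm uses the same principle. We solve for the optimal spread, and obtain an exact constant at every budget.

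Kuang and Xia (2026) optimize noise within the class of Gaussian mechanisms. Xie et al. (2026) give minimax rates under restricted access to the retained data. Nguyen-Tang and Arora (2026) study exact unlearning in reinforcement learning.

**Learning for offline bandits.** Minimax rates are due to Rashidinejad et al. (2021) and Xiao et al. (2021). The leading constant $v_m$ comes from the problem of selecting the largest normal mean, studied from Somerville (1954) to Joo (2025), and we claim no novelty for it. Rounding bounded rewards to bits is a device of Schlag (2006) and Stoye (2009). Measuring a second-order loss in samples is the *deficiency* of Hodges and Lehmann (1970).

**Differential privacy.** We express the privacy constraint through its trade-off function (Dong et al., 2022). The last step of our algorithm is a biased randomized response (Warner, 1965).

## 2 Preliminaries

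### 2.1 Learning for Offline Stochastic MAB

**Offline dataset.** There are $m\ge2$ arms. Arm $a$ has an unknown reward distribution on $[0,1]$ with mean $\mu_a$, and $a^*$ is a best arm. The dataset $D$ has $N$ records, of which $N(a)$ come from arm $a$. Rewards are independent given the arms.

- In the fixed-sample model $\mathcal M_f$, the counts are fixed and $N(a^*)\ge N_*$. The dataset is *balanced* if $N(a)=N_*=n$ for all $a$.
- In the distribution model $\mathcal M_d$, the arms are drawn i.i.d. from a policy $d$ with $d(a^*)\ge1/C^*$.

**Performance metric.** The sub-optimality of an output $\hat a$ is $\mathbb E[\mu_{a^*}-\mu_{\hat a}]$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\xi_1,\xi_2,\dots$ be independent standard normals. Put $v_1=0$ and
$$v_m=\max_{x>0}\;x\Pr\Big(\max_{2\le b\le m}\xi_b>\xi_1+x\Big),\qquad V_m(n)=\frac{v_m}{2\sqrt n}.\tag{1}$$

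### 2.2 Unlearning for Offline Stochastic MAB

A request $U\subseteq D$ is chosen independently of the rewards and contains $k_a$ records of arm $a$. It is *single-source* if only one $k_a$ is nonzero. The learner outputs $\pi(D)$ and stores $T(D)$. For an unlearning algorithm $\pi'$, let $P$ be the law of the *real run* $\pi'(U,\pi(D),T(D))$. Let $Q$ be the law of the *reference run* $\pi'(\emptyset,\pi(D\setminus U),T(D\setminus U))$.

**Definition 2.1** (Sekhari et al., 2021; Ye et al., 2026). The pair $(\pi,\pi')$ is $(\varepsilon,\delta)$-UL if, for all $D$, $U$ and sets of arms $A$,
$$P(A)\le e^\varepsilon Q(A)+\delta\quad\text{and}\quad Q(A)\le e^\varepsilon P(A)+\delta.$$

As in Ye et al. (2026), the reference run is told the counts $N(a)$ and $k_a$. As in their lower bounds, it is told nothing that depends on the deleted rewards. The reference algorithms in their appendix also receive $\pi(D)$. We exclude this, since both runs could then return $\pi(D)$ and ignore the request.

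Define the nonincreasing function
$$f(q)=\max\{0,\;1-\delta-e^\varepsilon q,\;e^{-\varepsilon}(1-\delta-q)\}.$$
Definition 2.1 is equivalent to
$$1-P(A)\ge f(Q(A))\quad\text{for all }A.\tag{2}$$

## 3 Our Results

**Notation.** We fix $m$, $\varepsilon\ge0$ and $\delta\in[0,\frac12]$. Limits are taken as $n,k\to\infty$ with $\eta=k/n\to0$. Error terms are uniform over instances, requests and algorithms. The dataset is balanced unless stated otherwise.

Let $\alpha=(1-\delta)/(1+e^\varepsilon)$, and let $t\ge0$ be the unique solution of
$$t=(e^{2\varepsilon}-1)\big(\phi(t)-t\,\Phi(-t)\big).\tag{3}$$
Thus $t$ is an expectile of the normal law (Newey and Powell, 1987). With $\kappa=(1-e^{-\varepsilon})(2\Phi(t)-1)$, define
$$c=c(\varepsilon,\delta)=\begin{cases}\delta+\big(1-(2+e^\varepsilon)\delta\big)(1-\kappa),&\delta\le\frac1{2+e^\varepsilon},\\[2pt] e^{-\varepsilon}(1-2\delta),&\text{otherwise.}\end{cases}\tag{4}$$
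Finally, let $n_a=n-k_a$, $s_a^2=k_a/n_a$ and $s_{ab}^2=s_a^2+s_b^2$. All proofs are in Appendix A.

### 3.1 Unlearning Algorithm and Upper Bound

The learner replaces each reward $r$ by an independent Bernoulli$(r)$ bit. It outputs an arm with the largest bit sum $S_a$, breaking ties uniformly. It stores the $m$ sums, together with the bit of each reward that was not already $0$ or $1$.

The deleted records usually matter only when the retained data nearly tie two arms. On a near-tie, the reference run gives the runner-up enough probability that the real run can favor it when the full data do.

**Algorithm 1: Runoff unlearning**

*Input:* the sums $S_a$, and the number $k_a$ and bit sum $W_a$ of the deleted records of each arm.

1. *Retained scores.* Draw $u_a\sim\mathrm{Unif}(-\frac12,\frac12)$. Set $\hat p_a=(S_a-W_a+u_a)/n_a$ and $Y_a=2\sqrt n\,\hat p_a+\lambda_a$.
2. *Full scores.* Let $\tilde p_a$ be $\hat p_a$ clipped to $[\frac14,\frac34]$, and let $F_a$ be the distribution function of $\mathrm{Bin}(k_a,\tilde p_a)$. Draw $\Gamma_a$ so that $\Phi(\Gamma_a)$ is uniform on $(F_a(W_a-1),F_a(W_a))$. Set $Z_a=Y_a+\sqrt{k_a/n}\,\Gamma_a$, with the last term clipped to $[-\eta^{1/4},\eta^{1/4}]$.
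3. *Reference probability.* Let $i$ and $j$ be the arms with the largest and second largest $Y$. Set $q=\max\{\alpha,\delta\}$ if $Y_i-Y_j\le t\,s_{ij}$, and $q=\delta$ otherwise.
4. *Runoff.* Output $j$ with probability $1-f(q)$ if $Z_j>Z_i$, and with probability $f(1-q)$ if not. Otherwise output $i$.

The reference run performs steps 1 and 3 on the retained data. It then outputs $j$ with probability $q$ and $i$ otherwise. The offsets $\lambda_a=O(\eta)$ are defined in (7). They do not depend on the rewards, and they matter only when the $k_a$ are unequal.

**Theorem 3.1.** Algorithm 1 is $(\varepsilon,\delta)$-UL.

**Theorem 3.2** ($\mathcal M_f$). For every instance and every request with $|U|\le k$, the sub-optimality of Algorithm 1 is at most
$$V_m(n)\Big(1+\frac{c\,|U|+o(k)}{2N}\Big).$$

**Remark 3.3.** Regehr et al. (2026) argue that the reference run should also be accurate. For $\delta=0$, ours always returns an arm whose retained score is within $o(1)$ of the largest. The first part of the proof of Theorem 3.2 then bounds its sub-optimality by $(1+o(1))V_m(n)$.

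### 3.2 Lower Bound

**Theorem 3.4** ($\mathcal M_f$). There are $m$ Bernoulli instances, depending only on $m$ and $n$, with the following property. For every $(\varepsilon,\delta)$-UL pair and every $(k_a)$ with $\sum_ak_a=k$, the average sub-optimality over these instances is at least
$$V_m(n)\Big(1+(c-o(1))\frac{k}{2N}\Big).$$
With no request, every learner has average sub-optimality at least $V_m(n)(1-O(1/n))$.

**Remark 3.5.** By Theorems 3.2 and 3.4, the minimax sub-optimality is $V_m(n+o(k))$ with no request, and
$$V_m\Big(n-(c+o(1))\frac km\Big)$$
after a request of size $k$. Unlearning therefore costs $(c+o(1))k$ samples in total. Since $c(0,0)=1$, the best exact method loses all $k$.

### 3.3 Extensions

**3.3.1 The Mixing Algorithm.** The adaptive algorithm of Ye et al. (2026) adds noise only when $\gamma=\sqrt{2\ln(1.25/\delta)}/\varepsilon$ is below a threshold that tends to $0$. At a fixed budget it is therefore eventually rollback, and Theorem 3.4 applies to it with $c=1$.

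Their mixing rule rolls back $k'$ of the $k$ records. It then adds Gaussian noise of standard deviation $3\gamma(k-k')/(2(n-k'))$ to the LCB of the source arm. The case $k'=0$ is the Gaussian mechanism. We consider this rule without its initial test on $\pi(D)$, which our reference run cannot perform.

**Theorem 3.6** ($\mathcal M_f$). For a single-source request, any fixed $\gamma>0$ and any $k'\in[0,k]$, the mixing rule has worst-case sub-optimality at least $V_m(n)\big(1+(1-o(1))\frac k{2N}\big)$.

**3.3.2 General Count Vectors.** Balanced datasets are the hardest ones at a given coverage level.

**Theorem 3.7** ($\mathcal M_f$). Let $N_*=n$. For every count vector, some $(\varepsilon,\delta)$-UL pair has sub-optimality at most $V_m(n)\big(1+(c+o(1))\frac{k}{2mn}\big)$ for all requests with $|U|\le k$.

**3.3.3 The Distribution Model.**

**Theorem 3.8** ($\mathcal M_d$). Fix $C^*\in[2,m]$, and let $\ell=\lfloor C^*\rfloor$ and $n=N/C^*$. If $\sqrt{N\ln N}\ll k\ll N$, the minimax sub-optimality of $(\varepsilon,\delta)$-unlearning over requests of size $k$ is
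$$V_\ell(n)\Big(1+(c+o(1))\frac{k}{2\ell n}\Big).$$
The value is the same for single-source requests and for unrestricted ones.

## 4 Numerical Values

Table 2 evaluates (3) and (4) at $\delta=0$. We report no simulations.

**Table 2.** Near-tie width and fraction of the deleted samples lost.

| $\varepsilon$ | 0 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $t$ | 0 | 0.40 | 0.79 | 1.52 | 2.17 |
| $c(\varepsilon,0)$ | 1 | 0.88 | 0.64 | 0.25 | 0.08 |

The same formulas give $1-c\sim2\varepsilon^2/\pi$ as $\varepsilon\to0$, and $c\sim e^{-\varepsilon}$ as $\varepsilon\to\infty$. At $\varepsilon=0$ they give $c=1-2\delta$.

## 5 Conclusion and Future Work

For requests with $1\ll k\ll N$, one explicit function $c(\varepsilon,\delta)$ describes the privacy–utility trade-off of offline bandit unlearning. Our results are asymptotic and keep the number of arms fixed. We have not determined the exact value for an individual unbalanced count vector, for $k$ proportional to $N$, or under $\mathcal M_d$ outside the range of Theorem 3.8.

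## References

- Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- Ginart, A., Guan, M., Valiant, G., and Zou, J. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.
- Hodges, J. L. and Lehmann, E. L. Deficiency. *Ann. Math. Statist.*, 1970.
- Joo, J. Selecting the best arm in one-shot multi-arm RCTs. arXiv:2509.03796, 2025.
- Kuang, Q. and Xia, Y. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.
- Newey, W. and Powell, J. Asymmetric least squares estimation and testing. *Econometrica*, 1987.
- Nguyen-Tang, T. and Arora, R. Exact unlearning in reinforcement learning. arXiv:2606.04182, 2026.
- Prokhorov, Yu. V. Asymptotic behavior of the binomial distribution. *Uspekhi Mat. Nauk*, 1953.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
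- Regehr, M., Kamath, G., and Lowy, A. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Schlag, K. ELEVEN: Tests needed for a recommendation. EUI working paper, 2006.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.
- Somerville, P. N. Some problems of optimum sampling. *Biometrika*, 1954.
- Stoye, J. Minimax regret treatment choice with finite samples. *J. Econometrics*, 2009.
- Warner, S. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
- Xiao, C., et al. On the optimality of batch policy optimization algorithms. *ICML*, 2021.
- Xie, J., Zhang, L., and Li, S. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.
- Ye, Z., Wang, R., Wang, X., Liu, X., Li, S., and Hajiesmaili, M. Unlearning offline stochastic multi-armed bandits. arXiv:2605.00638, 2026.

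## A Missing Proofs in Section 3

We condition throughout on the positions of the deleted records. Each asymptotic claim is proved along an arbitrary sequence of instances, requests and algorithms, which gives the stated uniformity.

### A.1 Three Auxiliary Lemmas

The first lemma produces the constant $c$. Let $G(x)=\mathbb E(x+\xi_1)_+=x\Phi(x)+\phi(x)$, and define the even continuous function
$$J(x)=\min_{q\in[0,1]}\big\{G(x)f(1-q)+G(-x)f(q)\big\}.$$

**Lemma A.1.** The minimum is attained at $q=\max\{\alpha,\delta\}$ for $0\le x\le t$, and at $q=\delta$ for $x>t$. Moreover, $\int_{\mathbb R}J=c/2$.

*Proof.* Let $x\ge0$, $A=G(x)$ and $B=G(-x)$. Since $A\ge B$ and $f$ is nonincreasing, we may restrict to $q\le\frac12$. There $f(1-q)=e^{-\varepsilon}(q-\delta)_+$, while $f(q)$ has slope $-e^\varepsilon$ before $\alpha$ and $-e^{-\varepsilon}$ after it. So the objective:

- decreases on $[0,\delta]$;
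- has slope $e^{-\varepsilon}A-e^\varepsilon B$ on $[\delta,\alpha]$, if $\delta<\alpha$;
- is nondecreasing on $[\max\{\alpha,\delta\},\frac12]$.

Hence
$$J(x)=f(\delta)B-(\alpha-\delta)_+(e^\varepsilon B-e^{-\varepsilon}A)_+.$$
The ratio $A/B$ increases from $1$ to $\infty$. Since $A-B=x$, equation (3) says that $A/B=e^{2\varepsilon}$ at $x=t$. This proves the first claim.

An antiderivative of $G$ is $(xG(x)+\Phi(x))/2$. It gives
$$\int_0^\infty G(-x)\,dx=\tfrac14,\qquad\int_0^t\big(e^\varepsilon G(-x)-e^{-\varepsilon}G(x)\big)dx=\big(\Phi(t)-\tfrac12\big)\sinh\varepsilon.$$
Using $2\sinh\varepsilon=(1+e^\varepsilon)(1-e^{-\varepsilon})$, we obtain
$$2\int_{\mathbb R}J=f(\delta)-\big(1-(2+e^\varepsilon)\delta\big)_+\kappa=c.\qquad\square$$

The other two lemmas do not involve unlearning, and we prove them for completeness. For $\theta\in\mathbb R^m$, let
$$g_a=\max_b\theta_b-\theta_a,\qquad P_a(\theta)=\Pr\big(\arg\max_b(\theta_b+\xi_b)=a\big),\qquad R_m(\theta)=\sum_ag_aP_a(\theta).$$

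**Lemma A.2.** The sequence $v_m$ is strictly increasing. The maximum in (1) is attained at a unique point $\Delta$, and
$$v_m=(m-1)\rho\Delta^2,\qquad\text{where }\rho=\int\phi(y)\phi(y-\Delta)\Phi(y)^{m-2}dy.\tag{5}$$
Let $\theta^a$ have entry $\Delta$ at $a$ and $0$ elsewhere. Then $R_m\le v_m$, with equality exactly at $\theta^1,\dots,\theta^m$ and their shifts by constant vectors.

*Proof.* Monotonicity is clear from (1). The variable $\max_{b\ge2}\xi_b-\xi_1$ has a log-concave density, being a convolution of two such densities. So the function maximized in (1) is strictly log-concave. The density at $\Delta$ equals $(m-1)\rho$, and (5) is the first-order condition.

We prove the last claim by induction on $m$. If some gaps diverge and the others converge, then $R_m$ tends to a value of $R_{m'}$ with $m'<m$, by Gaussian tail bounds. That value is below $v_m=R_m(\theta^1)$. Hence $R_m$ has a maximizer, say with $g_1=0$.

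Let $h=\phi/\Phi$. It is decreasing, and it is log-concave because $(\ln h)''(y)=-\mathrm{Var}(\xi_1\mid\xi_1\le y)$. Put $h_a(y)=h(y+g_a)$ and $F(y)=\prod_a\Phi(y+g_a)$. Then $P_a=\int h_aF$, and $\partial P_b/\partial g_a=\int h_ah_bF$ for $b\ne a$. Since $\sum_bP_b=1$,
$$\frac{\partial R_m}{\partial g_a}=P_a\,(1-\mathbb E_a\psi_a),\qquad\psi_a=\sum_b(g_a-g_b)h_b,$$
where $\mathbb E_a$ refers to the density $h_aF/P_a$. At the maximizer, $\mathbb E_a\psi_a\ge1$ for all $a\ge2$, with equality if $g_a>0$.

Let $a$ have the largest gap, and suppose $g_l<g_a$ for some $l\ge2$. Both $\psi_a$ and $h_a/h_l$ are nonincreasing, and $\psi_a>\psi_l$. Therefore
$$1=\mathbb E_a\psi_a\ge\mathbb E_l\psi_a>\mathbb E_l\psi_l\ge1,$$
a contradiction. So $g_2=\dots=g_m$, and their common value is $\Delta$. $\square$

**Lemma A.3** (cf. Prokhorov, 1953). Let $X\sim\mathrm{Bin}(r,p)$ with $p\in[\frac14,\frac34]$, and let $u\sim\mathrm{Unif}(-\frac12,\frac12)$ be independent of $X$. Put $\tau^2=rp(1-p)$. The distance from the law of $(X+u-rp)/\tau$ to $\mathcal N(0,1)$ is $O(r^{-1/2})$ in total variation, and $O(|1-2p|r^{-1/2}+r^{-1})$ in Kolmogorov distance.

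*Proof.* Let $z_j=(j-rp)/\tau$. For $|z_j|\le r^{1/6}$, Stirling's formula gives
$$\Pr(X=j)=\frac{\phi(z_j)}\tau\exp O\Big(\frac{|1-2p|(|z_j|+|z_j|^3)}{\sqrt r}+\frac{1+z_j^4}r\Big).$$
The other values of $j$ have total mass $e^{-\Omega(r^{1/3})}$ under both $\Pr(X=j)$ and $\phi(z_j)/\tau$. So
$$\sum_j|\Pr(X=j)-\phi(z_j)/\tau|=O(|1-2p|r^{-1/2}+r^{-1}).$$
Consider the step function equal to $\phi(z_j)$ on the cell of width $1/\tau$ centered at $z_j$. It is within $O(1/\tau)$ of $\phi$ in $L^1$. By the midpoint rule, its integral is uniformly within $O(1/\tau^2)$ of $\Phi$. $\square$

We use Kolmogorov distance as follows. For independent continuous scores, the probability that a given arm scores highest changes by at most the sum of the Kolmogorov distances of the scores. To see this, replace one score at a time, conditioning on the others.

### A.2 Algorithm and Upper Bound

**Proof of Theorem 3.1.** The triple $(i,j,q)$ has the same law in both runs. Condition on it. Since $f(1-q)\le q\le1-f(q)$, the real run outputs $j$ with some probability $p\in[f(1-q),1-f(q)]$. This is (2) for $A=\{i\}$ and $A=\{j\}$, and hence for all $A$. The inequalities of Definition 2.1 are preserved by averaging over $(i,j,q)$. $\square$

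Since $f(1-\delta)=0$, step 4 also has the following property:
$$\text{arm } j\text{ is output only if }\;Y_i-Y_j\le t\,s_{ij}\;\text{ or }\;Z_j>Z_i.\tag{6}$$

We first analyze a *Gaussian model*. In it, $Z\sim\mathcal N(\theta,I)$ and $Y=Z+\zeta$, where the $\zeta_a\sim\mathcal N(0,s_a^2)$ are independent of each other and of $Z$. Let $p_a(\theta)$ be the probability that steps 3 and 4 output $a$, and let $e_a=p_a-P_a$. The offsets in Algorithm 1 are
$$\lambda_a=-\frac{e_a(\theta^a)}{m\rho}.\tag{7}$$

**Lemma A.4.**

(i) On compact sets of $\theta$, we have $|e_a|+|\nabla e_a|=O(\eta)$.

(ii) $-\frac\Delta m\sum_ae_a(\theta^a)=c\,v_m\frac{|U|}{2N}+o(\eta)$.

(iii) Let $\tilde R(\theta)=\sum_ag_a(\theta)\,p_a(\theta+\lambda)$. If $\theta$ converges to a shift of some $\theta^a$, then $\tilde R(\theta)\to v_m$ and
$$\tilde R(\theta)\le v_m\Big(1+c\frac{|U|}{2N}\Big)+o(\eta).$$

*Proof.* **Reduction to pairs.** Put $L=t\max_{a\neq b} s_{ab}+2\|\zeta\|_\infty$, so that $\mathbb EL^r=O(\eta^{r/2})$ for fixed $r$. Let $\Psi_a(Z,\zeta)$ be the conditional probability of outputting $a$, minus $\mathbf 1\{a=\arg\max Z\}$. Let $\chi_{ab}(u,\zeta)$ be the same quantity when only arms $a,b$ are present and $Z_a-Z_b=u$. Up to null sets,
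$$\chi_{ab}(u,\zeta)=-\chi_{ba}(-u,\zeta)=-\chi_{ab}(-u,-\zeta).$$
In particular, $\bar\chi_{ab}(u)=\mathbb E_\zeta\chi_{ab}(u,\zeta)$ is odd. By (6), $\chi_{ab}$ vanishes for $|u|>L$. Define
$$\tilde\Psi_a=\sum_{b\ne a}\chi_{ab}(Z_a-Z_b,\zeta)\mathbf 1_{H_{ab}}(Z),\qquad H_{ab}=\Big\{z:\frac{z_a+z_b}2>z_l\text{ for all }l\ne a,b\Big\}.$$
On $H_{ab}$, the largest coordinate is $a$ or $b$. The vectors $\Psi$ and $\tilde\Psi$ are bounded and sum to zero. By (6), they vanish at every arm with $Z_a<\max Z-L$.

The two vectors coincide unless the three largest coordinates of $Z$ lie within $2L$ of each other. Indeed, if the first exceeds the second by more than $L$, both vectors vanish. If it does not, and the third is more than $2L$ below the first, then $Y$ and $Z$ have the same top pair, and only that pair contributes to $\tilde\Psi$. The exceptional set has measure $O(L^2)$ under $e^{-|z|^2/4}dz$.

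**(i)** Suppose $w$ and its first two derivatives are $O(e^{-|z|^2/4})$. Let $w_{ab}(u)$ be the integral of $w\mathbf 1_{H_{ab}}$ over the slice $z_a-z_b=u$, in the coordinates $(z_a+z_b)/2$ and $(z_l)_{l\ne a,b}$. The domain does not depend on $u$, so $w_{ab}$ has bounded first and second derivatives. Since $\bar\chi_{ab}$ is odd,
$$\mathbb E_\zeta\int w\Psi_a\,dz=\sum_{b\ne a}\int\big(w_{ab}(u)-w_{ab}(0)\big)\bar\chi_{ab}(u)\,du+O(\mathbb EL^2)=O(\eta).$$
Apply this to the density of $\mathcal N(\theta,I)$ and to its derivatives in $\theta$.

**(ii)** Let $w^a$ be the density of $\mathcal N(\theta^a,I)$, so that $w^b=e^{-\Delta(z_a-z_b)}w^a$. For arms within $L$ of the maximum, the values $w^a(z)$ differ by $O(Le^{-|z|^2/4})$. The vector $\Psi-\tilde\Psi$ sums to zero and is supported on these arms. So the exceptional set contributes only $O(\mathbb EL^3)$ to $\sum_ae_a(\theta^a)$.

Also $w^a_{ab}(0)=\rho$, and therefore $w^a_{ab}(u)-w^b_{ab}(u)=\Delta\rho u+O(u^2)$. Hence
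$$\sum_ae_a(\theta^a)=\Delta\rho\sum_{a<b}\int u\,\bar\chi_{ab}(u)\,du+O(\eta^{3/2}).$$

The quantity $-u\chi_{ab}$ is $|u|$ times the probability of choosing the arm with the smaller $Z$. Let $s=s_{ab}>0$, and substitute $y=u+\zeta_a-\zeta_b$. For $y>0$, that probability is $f(1-q)$ when $u>0$ and $f(q)$ when $u<0$. Averaging over $\zeta$ at fixed $y$ gives
$$s\big[G(y/s)f(1-q)+G(-y/s)f(q)\big]=sJ(y/s),$$
by Lemma A.1 and the choice of $q$ in step 3. The case $y<0$ is symmetric. Thus $-\int u\bar\chi_{ab}\,du=c\,s_{ab}^2/2$, which also holds when $s_{ab}=0$. Now use (5) and $\sum_{a<b}s_{ab}^2=(m-1)|U|/n+O(\eta^2)$.

**(iii)** At $\theta^a$, we have $\partial P_a/\partial\theta_a=(m-1)\rho$ and $\partial P_a/\partial\theta_l=-\rho$ for $l\ne a$. By (i) and (7),
$$p_a(\theta^a+\lambda)-P_a(\theta^a)=e_a(\theta^a)+\rho\Big(m\lambda_a-\sum_l\lambda_l\Big)+O(\eta^2)=\frac1m\sum_le_l(\theta^l)+O(\eta^2).$$
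By (ii), $\tilde R-R_m$ therefore equals $c\,v_m|U|/(2N)+o(\eta)$ at each $\theta^a$. This function is shift invariant, and by (i) it is $O(\eta)$-Lipschitz on compact sets. The claim follows because $R_m\le v_m$ and $R_m(\theta)\to v_m$. $\square$

We now return to the real data. A direct normal approximation would lose $O(n^{-1/2})$, which exceeds $\eta$ when $k\ll\sqrt n$. The next lemma avoids this loss.

**Lemma A.5.** Let $p=\max_a\mu_a$, $\sigma^2=p(1-p)$, $\beta=|1-2p|$ and $\theta_a=\sqrt n(\mu_a-p)/\sigma$. If $\beta\to0$ and $\theta$ stays bounded, then Algorithm 1 outputs $a$ with probability
$$p_a(\theta+\lambda)+o(\beta^2+\eta).$$

*Proof.* Since $k\to\infty$, we have $n^{-1/2}=o(\sqrt\eta)$ and $\beta n^{-1/2}+n^{-1}=o(\beta^2+\eta)$. Subtract $2\sqrt n\,p$ from all scores. We compare the real law of the independent pairs $(Y_a,\Gamma_a)$ with the *ideal* law
$$Y_a\sim\mathcal N(\theta_a+\lambda_a,\,n/n_a),\qquad\Gamma_a\mid Y_a\sim\mathcal N(h_a,1),\qquad h_a=\sqrt{k_a/n}\,(\theta_a+\lambda_a-Y_a).$$
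Under the ideal law, $Y_a+\sqrt{k_a/n}\,\Gamma_a$ has variance $1$ and covariance $1$ with $Y_a$. So without clipping, the ideal law gives the Gaussian model at $\theta+\lambda$. Under this law, the clipping of $Z$ occurs with probability $o(\eta)$.

Write the conditional probability of outputting $a$ as $\mathbf 1\{a=\arg\max Y\}+\Psi'_a(Y,\Gamma)$. We compare the two terms separately.

**The first term.** We have $\mu_a(1-\mu_a)/\sigma^2=1+O(\beta n^{-1/2}+n^{-1})$ and $\lambda_a/(2\sigma)=\lambda_a+O(\eta\beta^2)$. By Lemma A.3, the real $Y_a/(2\sigma)$ is within $o(\beta^2+\eta)$ of the ideal $Y_a$ in Kolmogorov distance. Scaling does not change $\arg\max Y$, so this term has the required error.

**The second term.** Let $\nu_a$ be the real law of $(Y_a,\Gamma_a)$ minus the ideal law. For a signed measure $\nu$, write $\|\nu\|=\int(1+|\Gamma|)\,d|\nu|$. We claim that
$$\|\nu_a\|=O(\beta^2)+o(\sqrt\eta).\tag{8}$$

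By (6), the bounded function $\Psi'_a$ vanishes unless some pair $l\ne l'$ satisfies
$$|Y_l-Y_{l'}|\le C\sqrt\eta\,(1+|\Gamma_l|+|\Gamma_{l'}|),$$
for a constant $C$. Under the ideal law, $Y_l$ given $\Gamma_l$ is normal with variance $1$, and $\mathbb E|\Gamma_l|=O(1)$. So if we fix one pair $(Y_l,\Gamma_l)$ and average over ideal values of the others, the mean of $|\Psi'_a|$ is $O(\sqrt\eta\,(1+|\Gamma_l|))$.

Now expand the real product law in the $\nu_l$. The real and ideal means of $\Psi'_a$ differ by
$$O\big(\sqrt\eta\max_l\|\nu_l\|+\max_l\|\nu_l\|^2\big)=o(\beta^2+\eta).$$

**Proof of (8).** Let $K$ be the real conditional law of $\Gamma_a$ given $Y_a$. Let $\nu_a^Y$ be the difference of the two laws of $Y_a$. Then
$$\|\nu_a\|\le\mathbb E\|K-\mathcal N(h_a,1)\|+\int(2+|h_a|)\,d|\nu_a^Y|,$$
where the expectation is over the real $Y_a$. By Lemma A.3, $|\nu_a^Y|$ has mass $O(\beta^2+n^{-1/2})$. Both laws have bounded second moments, so Cauchy–Schwarz bounds the integral by $O(\beta^2)+o(\sqrt\eta)$.

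The expectation is zero if $k_a=0$. Otherwise fix $Y_a$, and let
$$\tilde h=\frac{\sqrt{k_a}\,(\mu_a-\tilde p_a)}{\sqrt{\tilde p_a(1-\tilde p_a)}}.$$
Consider the auxiliary law under which the deleted bits are Bernoulli$(\tilde p_a)$. Under it, $\Gamma_a$ is standard normal and determines $W_a$. Let $B_1,\dots,B_{k_a}$ be the bits standardized under this law, and put $W^*=\sum_iB_i/\sqrt{k_a}$. Relative to $\mathcal N(0,1)$, the laws $K$ and $\mathcal N(\tilde h,1)$ have densities
$$\prod_i\big(1+\tilde hB_i/\sqrt{k_a}\big)\qquad\text{and}\qquad e^{\tilde h\Gamma_a-\tilde h^2/2}.$$
By orthogonality, their squared $L^2$ distances from $1+\tilde hW^*$ and $1+\tilde h\Gamma_a$, respectively, are at most $e^{\tilde h^2}-1-\tilde h^2$. Cauchy–Schwarz gives
$$\|K-\mathcal N(\tilde h,1)\|\le2|\tilde h|\,\omega(k_a)+4\tilde h^2e^{\tilde h^2/2},\qquad\omega(k_a)=\sup_{\tilde p_a\in[1/4,3/4]}\|W^*-\Gamma_a\|_2\le2.$$

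The pair $(W^*,\Gamma_a)$ is a quantile coupling with equal second moments. So the central limit theorem gives $\omega(r)\to0$, and hence $\max_{1\le r\le k}\sqrt r\,\omega(r)=o(\sqrt k)$. Moreover, $|\tilde h|\le3\sqrt{k_a}\,|\hat p_a-\mu_a|$, and $\sqrt n(\hat p_a-\mu_a)$ is uniformly sub-Gaussian. Therefore $\mathbb E\|K-\mathcal N(\tilde h,1)\|=o(\sqrt\eta)$.

Finally, $h_a=\sqrt{k_a}\big((\mu_a-p)/\sigma-2(\hat p_a-p)\big)$. We have $\sigma\to\frac12$, and $\hat p_a\to\frac12$ in probability. So $(\tilde h-h_a)/\sqrt\eta$ tends to $0$ in probability, and its moments are bounded. The inequality
$$\|\mathcal N(h_a,1)-\mathcal N(\tilde h,1)\|=O\big(|h_a-\tilde h|\,(1+|h_a|+|\tilde h|)\big)$$
shows that this last difference has expectation $o(\sqrt\eta)$. This proves (8). $\square$

**Proof of Theorem 3.2.** Rounding preserves the means, so we may assume Bernoulli rewards. Let $\mathcal R$ be $2\sqrt n$ times the sub-optimality. Suppose that, along some sequence, $\mathcal R$ exceeds $v_m(1+c|U|/(2N))$ by at least a fixed positive multiple of $\eta$. Define $p,\sigma,\beta,\theta$ as in Lemma A.5. Pass to a subsequence on which $p$ converges, $\sigma\to\sigma_\infty$, and $\sqrt n(p-\mu_a)\to x_a\in[0,\infty]$ for every $a$.

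*First order.* By (6) and the clipping, the output arm always has $\hat p$ within $o(n^{-1/2})$ of the largest. By Hoeffding's inequality, the arms with $x_a=\infty$ are output with probability $o(1)$ and contribute $o(1)$ to $\mathcal R$. For the other $m'$ arms, $\sqrt n(\hat p_a-p)$ converges in law to $-x_a+\sigma_\infty\xi_a$.

So $\mathcal R\to0$ if $\sigma_\infty=0$, and $\mathcal R\to2\sigma_\infty R_{m'}(-x/\sigma_\infty)\le v_m$ otherwise. The limit is at least $v_m$ by assumption. Lemma A.2 then forces $\sigma_\infty=\frac12$ and $m'=m$, and $\theta$ converges to a shift of some $\theta^a$.

*Second order.* Lemma A.5 now applies. Since $2\sigma=\sqrt{1-\beta^2}$ and $\tilde R(\theta)\to v_m>0$,
$$\mathcal R=2\sigma\tilde R(\theta)+o(\beta^2+\eta)\le\Big(1-\frac{\beta^2}2\Big)\tilde R(\theta)+o(\beta^2+\eta)\le\tilde R(\theta)+o(\eta).$$
By Lemma A.4(iii), this contradicts our assumption. $\square$

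### A.3 Lower Bound

**Proof of Theorem 3.4.** Let $g=\Delta/(2\sqrt n)$ and $\mu_0=(1-g)/2$. In instance $a$, arm $a$ is Bernoulli$(\mu_0+g)$ and the others are Bernoulli$(\mu_0)$. Let $\mathbb E_0$ refer to the law under which all arms are Bernoulli$(\mu_0)$. With $X_a$ and $W_a$ the retained and deleted reward sums, put
$$Y_a=\frac{2(X_a-n_a\mu_0)}{\sqrt n},\qquad\zeta_a=\frac{2(W_a-k_a\mu_0)}{\sqrt n},\qquad Z_a=Y_a+\zeta_a.$$
The likelihood ratio of instance $a$ is
$$L_a=e^{\Delta_n(Z_a-\Delta/2)},\qquad\Delta_n=\sqrt n\ln\frac{1+g}{1-g}\to\Delta.$$

Recall that $P$ is the output law given the data. The average sub-optimality is $\frac gm\sum_a(1-\mathbb E_0[L_aP(a)])$, which equals
$$g\Big(1-\frac1m\mathbb E_0\max_aL_a\Big)+\frac gm\,\mathbb E_0\Lambda,\qquad\Lambda=\sum_aP(a)\Big(\max_bL_b-L_a\Big)\ge0.\tag{9}$$
The first term is the sub-optimality of choosing the largest full sum, with uniform tie-breaking. Every arm has variance $(1-g^2)/4$, so the standardized gap is $\Delta/\sqrt{1-g^2}$. By Lemma A.3, the first term equals $V_m(n)(1+O(1/n))$. This proves the claim about learning.

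By (5), it remains to show that
$$\mathbb E_0\Lambda\ge\tfrac12(m-1)\Delta\rho\,c\,\eta-o(\eta).\tag{10}$$

**Isolating a near-tie.** Pass to a subsequence on which each $k_a+k_b$ is either bounded or divergent. Fix $M>1$. For a divergent pair $a<b$, let $s=\sqrt{(k_a+k_b)/n}$ and $x=(Y_a-Y_b)/s$. Define
$$\mathcal E_{ab}=\big\{|x|\le M,\;|Y_b|\le M,\;Y_l\le Y_b-1/M\text{ for all }l\ne a,b\big\}.$$
These events depend only on the retained data. For large $n$ they are disjoint, because $a,b$ are the top two coordinates of $Y$ on $\mathcal E_{ab}$.

The event $\mathcal B=\{\|\zeta\|_\infty\le\eta^{1/4}\}$ is independent of the retained data. Its probability is $1-o(1)$ by Chebyshev's inequality. On $\mathcal E_{ab}\cap\mathcal B$, for large $n$, the arms $a,b$ are also the top two coordinates of $Z$, and uniformly
$$|L_a-L_b|=(1+o(1))\,\Delta e^{\Delta Y_b-\Delta^2/2}\,|Z_a-Z_b|.$$

**Applying the unlearning constraint.** Fix retained data in $\mathcal E_{ab}$. This fixes $q=Q(b)$, and $Q(a)\le1-q$. On $\mathcal B$, inequality (2) gives
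$$\Lambda\ge(L_a-L_b)_+\,f(1-q)+(L_b-L_a)_+\,f(q).$$
The variable $(\zeta_a-\zeta_b)/s$ converges in law to $\mathcal N(0,1)$ and has variance at most $1$. So, uniformly for $|x|\le M$,
$$\mathbb E_0\big[(\pm(Z_a-Z_b))_+\mathbf 1_{\mathcal B}\mid D\setminus U\big]=s\,\big(G(\pm x)+o(1)\big).$$
Whatever the value of $q$, it follows that
$$\mathbb E_0[\Lambda\mid D\setminus U]\ge s\,\Delta e^{\Delta Y_b-\Delta^2/2}\big(J(x)-o(1)\big).$$

**Averaging over the retained data.** The variable $Y_a$ lies on a lattice of spacing $2/\sqrt n=o(s)$. By the de Moivre–Laplace local limit theorem, each lattice point within $Ms$ of $Y_b$ has probability $\frac2{\sqrt n}(\phi(Y_b)+o(1))$. The sum over $Y_a$ is therefore a Riemann sum for $s\,\phi(Y_b)\int_{-M}^MJ$. Applying the central limit theorem to the other coordinates gives
$$\mathbb E_0[\Lambda\mathbf 1_{\mathcal E_{ab}}]\ge s^2\Delta\Big(\int_{-M}^MJ(x)\,dx\int_{-M}^M\phi(y)\phi(y-\Delta)\Phi\big(y-\tfrac1M\big)^{m-2}dy-o(1)\Big).$$
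The values of $s^2$ over the divergent pairs sum to $(m-1)\eta-O(1/n)=(m-1)\eta-o(\eta)$. Add the bounds, let $n\to\infty$, and then let $M\to\infty$. The two integrals tend to $c/2$ and $\rho$, by Lemma A.1 and (5). This proves (10). $\square$

### A.4 The Mixing Algorithm

**Proof of Theorem 3.6.** Use the instances of Theorem 3.4, and condition on which records are rolled back. Let $r=k-k'$, and pass to a subsequence on which $r$ is bounded or divergent.

If $r$ is bounded, the rule is $(0,0)$-UL for a request of size $k'=(1-o(1))k$. Theorem 3.4 then applies with $c=1$.

Suppose $r\to\infty$. The deleted rewards enter the output only through $(W+\frac32\gamma r\,\xi_1)/(n-k')$, where $W$ is the sum of the $r$ rewards that were not rolled back. Let $Q$ be the output law with $W$ replaced by $r\mu_0$. It depends only on the retained data.

The event $|W-r\mu_0|\le r^{2/3}$ has probability $1-o(1)$ when all arms are Bernoulli$(\mu_0)$. On this event, $P$ and $Q$ are within $O(r^{-1/3})$ in total variation. Intersect $\mathcal B$ with this event. The proof of (10) uses (2) only on $\mathcal B$, so it applies with $1-q-o(1)$ in place of $f(q)$. This gives (10) with $c=1$. $\square$

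### A.5 General Count Vectors and the Distribution Model

**Proof of Theorem 3.7.** Discard the arms with $N(a)<n$. The arm $a^*$ remains. For each remaining arm, choose $\min\{n,N(a)-k_a\}$ retained records at random, and fill up to $n$ records with randomly chosen deleted ones.

This produces a balanced dataset on $m'\le m$ arms with at most $k$ deleted records. The reference run can generate its retained part. Apply Theorems 3.1 and 3.2. If $m'<m$, the bound is eventually smaller because $v_{m'}<v_m$. If $m'=1$, output the only remaining arm. $\square$

**Proof of Theorem 3.8.** Let $n_\pm=n\pm\sqrt{N\ln N}$, rounded outwards. The assumption on $k$ gives $V_\ell(n_\pm)=V_\ell(n)(1+o(\eta))$ and $N^{-2}=o(\eta V_\ell(n))$.

*Upper bound.* By Hoeffding's inequality, $N(a^*)\ge n_-$ with probability at least $1-N^{-2}$. For large $N$, at most $\ell$ arms have $N(a)\ge n_-$, since $(\ell+1)n_->N$. Condition on the arm sequence and the request. Then apply the construction of Theorem 3.7 with threshold $n_-$, outputting arm $1$ if no arm remains.

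*Lower bound.* Give each of the arms $1,\dots,\ell$ probability $1/C^*$. Put any remaining probability on arm $\ell+1$, which then exists because $m\ge C^*$. Give all arms beyond $\ell$ reward $0$. On the first $\ell$ arms, use the instances of Theorem 3.4 for $\ell$ arms and sample size $n_+$.

With probability $1-O(N^{-2})$, all $\ell$ counts lie in $[n_-,n_+]$. Condition on such an arm sequence, and request the first $k$ records of arm $1$.

Any $(\varepsilon,\delta)$-UL pair for this data yields one for a balanced dataset with $n_+$ records per arm. The new pair ignores the surplus retained records, adds the zero-reward records, and replaces any output beyond $\ell$ by arm $1$. This preserves Definition 2.1 and does not increase the sub-optimality.

Theorem 3.4 therefore bounds the conditional average over the $\ell$ instances. The instances do not depend on the arm sequence, and the law of that sequence is the same in all of them. Averaging over the arm sequence completes the proof. $\square$
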